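# Between Clipping and Logarithmic Smoothing: Tight Sample Complexity of Low-Rank Surrogates at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed logarithmic smoothing (Signed LS) damps the product of the importance ratio and the reward, whereas clipping damps the ratio alone. The theoretical case for the product has rested on a comparison of upper bounds. We prove the missing lower bound, for a whole hierarchy of surrogates. A per-sample surrogate has *rank* $k$ if the ratio and the reward interact through $k$ separable terms. Clipping has rank one, and the PPO surrogate with a constant baseline has rank at most two.

Consider i.i.d. contextual bandits whose importance-weighted rewards have second moment at most $m\ge1$. For $\varepsilon\le2^{-8}$ and $\delta\le\varepsilon^6$, the best rank-$k$ surrogate needs

$$\Theta\left(\frac{m\log(1/\delta)}{\varepsilon^{2+1/k}\,\big(1+k^{-1}\log(1/\varepsilon)\big)}\right)$$

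samples to choose between two policies with regret below $\varepsilon$ and failure probability $\delta$. The constants are universal. Signed LS needs only $\Theta(m\log(1/\delta)/\varepsilon^2)$ samples, and rank $\Theta(\log(1/\varepsilon))$ is necessary and sufficient to match it. For nonnegative surrogates that vanish at zero ratio and at zero reward, the same law holds at constant confidence when choosing among $N\ge\varepsilon^{-6}$ policies, with $\log N$ in place of $\log(1/\delta)$. We also determine the estimation cost of oracle-tuned ratio-only weights for all $\delta\le1/e$. At fixed confidence, their gap to Signed LS is only a constant factor.

## 1 Introduction

Off-policy objectives weight a reward $R$ by an importance ratio $\rho$ and then tame the result. Most do so by passing $\rho$ through a gate. Examples include clipping [2], harmonic weights [3], and the surrogates of PPO [4] and SAPO [5], which use one gate for each sign of the advantage. Yun et al. [1] instead transform $\rho R$ as a whole, extending logarithmic smoothing [6] to signed feedback.

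For rewards in $[0,1]$, their tuned error bound scales with $m_2=\mathbb E[(\rho R)^2]$. Their bound for soft clipping scales with the larger quantity $h_2=\mathbb E[\rho^2R]$. As they note, these bounds do not show that clipping has larger error, and their numerical example shows a gap of about 20%. A better analysis, a better gate, or a few more gates might close it. This leads to our question:

*How many gates does it take to match Signed LS?*

We answer it up to universal constants at high confidence. The relevant quantity is the rank of the surrogate as a function of the ratio and the reward.

**Contributions.** All results concern i.i.d. samples, a second-moment bound $m\ge1$, and small $\varepsilon$.

- **A tight law at every rank.** For $\delta\le\varepsilon^6$, the best rank-$k$ surrogate needs order $\varepsilon^{-2-1/k}$ samples, with a logarithmic correction that we determine (Theorems 1 and 2). Any single gate therefore needs nearly $\varepsilon^{-3}$ samples, against $\varepsilon^{-2}$ for Signed LS. The lower bound asks only that the surrogate order two policies correctly. It permits arbitrary bias, ratio penalties, and reward transformations.
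- **The same separation in policy learning.** For nonnegative surrogates that vanish at zero ratio and at zero reward, the law holds at constant confidence over classes of $N\ge\varepsilon^{-6}$ policies (Theorem 3).
- **The true cost of clipping.** Given also $h_2\le h$, we determine the estimation cost of weights $w(\rho)R$ for all $\delta\le1/e$, even when $w$ is tuned on the true instance (Theorem 4). The factor $h/m$ suggested by the bounds in [1] is capped at both $1/\varepsilon$ and $1/\delta$, and it is then reduced by a logarithm.

## 2 Preliminaries

**Notation.** Logarithms are natural. For $x\ge1$, let
$$\Lambda(x)=\frac{x}{\log(ex)}.$$
This function is increasing, with $\Lambda(1)=1$ and $\Lambda(ax)\le a\Lambda(x)$ for $a\ge1$.

**Off-Policy Contextual Bandits.** An instance consists of a context distribution, a behavior policy $\mu$, and reward distributions on $[-1,1]$. We observe $n$ i.i.d. samples $(x_i,a_i,R_i)$ with $a_i\sim\mu(\cdot|x_i)$. A target policy $\pi\ll\mu$ has ratio $\rho=\pi(a|x)/\mu(a|x)$, value $v(\pi)=\mathbb E[\rho R]$, and moments
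$$m_2(\pi)=\mathbb E[(\rho R)^2],\qquad h_2(\pi)=\mathbb E[\rho^2|R|].$$
Fix a finite $m\ge1$ and $h\in[m,\infty]$. We call $\pi$ *admissible* if $m_2(\pi)\le m$ and $h_2(\pi)\le h$. Taking $h=\infty$ leaves only the second-moment assumption. For an accuracy $\varepsilon\le1$, put
$$K=\min\{h/m,\ 1/\varepsilon\}.$$

**Surrogates and Tasks.** A surrogate is a real function $\phi(\rho,r)$. It scores a policy by $S_n(\pi)=\sum_{i=1}^n\phi(\rho_i,R_i)$. The function may be tuned to all problem parameters, but not to the instance or the data.

- $\phi$ *estimates* at $(n,\varepsilon,\delta)$ if $\mathbb P(|S_n(\pi)/n-v(\pi)|>\varepsilon)\le\delta$ for every instance and every admissible $\pi$.
- $\phi$ *selects among $N$ policies* at $(n,\varepsilon,\delta)$ if the following holds for every instance and every class $\Pi$ of at most $N$ admissible policies. With probability at least $1-\delta$, every maximizer $\hat\pi$ of $S_n$ over $\Pi$ satisfies $\max_{\pi\in\Pi}v(\pi)-v(\hat\pi)<\varepsilon$.

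By a union bound, estimation at $(n,\varepsilon/3,\delta/N)$ implies selection at $(n,\varepsilon,\delta)$. Lower bounds for selection therefore apply to estimation as well.

**The Signed LS Guarantee.** Signed LS uses $\phi(\rho,r)=\operatorname{sgn}(r)\beta^{-1}\log(1+\beta\rho|r|)$. For i.i.d. samples, Theorem 1 of [1] gives
$$|S_n(\pi)/n-v(\pi)|\le\beta m_2(\pi)+\frac{\log(2/\delta)}{n\beta}$$
with probability at least $1-\delta$. With $\beta=\varepsilon/(2m)$, it estimates whenever $n\ge4m\log(2/\delta)/\varepsilon^2$. Lemma A.2 shows that no surrogate improves on this order.

## 3 Between Clipping and Signed LS: The Rank of a Surrogate

**Definition 1** (Rank)**.** *A surrogate has rank at most $k$ if, for all $\rho\ge0$ and $r\in[0,1]$,*
$$\phi(\rho,r)=f(\rho)+g_0(r)+\sum_{j=1}^kw_j(\rho)\,g_j(r)$$
*for some real functions $f,g_0,w_j,g_j$.*

We impose no continuity, monotonicity, or boundedness. We also impose nothing at negative rewards, because our lower bounds do not use them.

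Hard clipping, soft clipping, and the Ratio-only LS ablation of [1] have rank one. They keep rank one if we transform the reward, subtract a constant baseline, or add a per-sample penalty on $\rho$. The PPO and SAPO surrogates have rank at most two when applied to $r$ minus a constant baseline, and rank one when applied to $r$ itself.

Our hard instances use deterministic target policies, for which $\rho\in\{0,1/\mu(a|x)\}$. The lower bounds thus also cover implicit exploration [7] and exponential smoothing [8], which modify the propensity.

**Banded clipping.** One way to spend rank $k$ is to give each range of reward magnitudes its own threshold. Let $b=(4K)^{1/k}$ and $y_0=4m/\varepsilon$. Define the bands
$$I_j=\{r:b^{-j}<|r|\le b^{1-j}\}\quad(j<k),\qquad I_k=\{r:|r|\le b^{1-k}\},$$
and set
$$\phi^{\mathsf{band}}_k(\rho,r)=\sum_{j=1}^k\min\{\rho,\,y_0b^j\}\;r\,\mathbf 1\{r\in I_j\}.$$
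For $k=1$, this is hard clipping. As $k$ grows, it approaches clipping of the product.

## 4 Theoretical Analysis

We first show that banded clipping is optimal at every rank when the confidence is high. We then treat large policy classes and oracle tuning. All proofs are in Appendix A.

### 4.1 Sample Complexity at Rank $k$

**Theorem 1** (Banded clipping)**.** *Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Then $\phi_k^{\mathsf{band}}$ estimates at $(n,\varepsilon,\delta)$ whenever*
$$n\ge128\,\frac{m\log(2/\delta)}{\varepsilon^2}\,\Lambda(K^{1/k}).$$

Tuned to accuracy $\varepsilon/3$, it therefore selects among $N$ policies with $O\big(m\varepsilon^{-2}\log(2N/\delta)\,\Lambda(K^{1/k})\big)$ samples. Our main result is the converse.

**Theorem 2** (Lower bound at rank $k$)**.** *Let $k\ge1$, $\varepsilon\le2^{-8}$, $\delta<1/16$, and $\delta\le K^{-6}$. If a surrogate of rank at most $k$ selects among two policies at $(n,\varepsilon,\delta)$, then*
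$$n\ge2^{-25}\,\frac{m\log(1/\delta)}{\varepsilon^2}\,\Lambda(K^{1/k}).$$

We have not optimized the constants. Table 1 lists the resulting rates.

**Table 1:** Samples needed to select among two policies, in units of $m\log(1/\delta)$ and up to universal constants. Here $h=\infty$, $\varepsilon\le2^{-8}$, and $\delta\le\varepsilon^6$.

| Surrogate | Samples |
|---|---|
| Best of rank 1 | $\varepsilon^{-3}/\log(1/\varepsilon)$ |
| Best of rank 2 | $\varepsilon^{-5/2}/\log(1/\varepsilon)$ |
| Best of rank $k$ | $\varepsilon^{-2-1/k}/(1+k^{-1}\log(1/\varepsilon))$ |
| Signed LS | $\varepsilon^{-2}$ |

Since $\Lambda(K^{1/k})$ is bounded exactly when $(\log K)/k$ is bounded, we obtain the answer to our question.

**Corollary 1** (Number of gates)**.** *In the setting of Table 1, surrogates of rank $k=k(\varepsilon)$ can match the sample complexity of Signed LS up to a constant factor if and only if $k=\Omega(\log(1/\varepsilon))$.*

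**Why rank matters.** Consider the fraction of $\rho r$ that a surrogate passes through, after normalization. When $\rho r$ is well below $m/\varepsilon$, such samples can carry much of a policy's value, so the fraction must be close to one. When $\rho r$ is far above $m/\varepsilon$, a few lucky samples could reverse a comparison, so the fraction must be close to zero.

On a geometric grid of ratios and rewards, these fractions form an approximately triangular matrix of ones. Its errors decay geometrically, so it has full rank. A smaller sample size narrows the transition between the two regimes, which makes room for a larger grid.

### 4.2 Regret over a Policy Class

Theorem 2 needs a small failure probability. In policy learning, the size of the class has the same effect. Call $\phi$ a *nonnegative gate* if $\phi(\rho,r)\ge0$ and $\phi(\rho,0)=\phi(0,r)=0$ for all $\rho\ge0$ and $r\in[0,1]$. Hard clipping, soft clipping, banded clipping, Ratio-only LS, and Signed LS all qualify.

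**Theorem 3** (Lower bound for policy learning)**.** *Let $k\ge1$, $\varepsilon\le2^{-8}$, and $N\ge\max\{2,K^6\}$. If a nonnegative gate of rank at most $k$ selects among $N$ policies at $(n,\varepsilon,1/20)$, then*
$$n\ge2^{-25}\,\frac{m\log N}{\varepsilon^2}\,\Lambda(K^{1/k}).$$

Theorem 1 matches this bound. When $h=\infty$, maximizing any clipped importance-weighted objective thus requires order $m\log N/(\varepsilon^3\log(1/\varepsilon))$ samples in the worst case. Signed LS requires only $O(m\log N/\varepsilon^2)$.

**The role of nonnegativity.** The sign condition cannot be dropped for $k\ge2$. For rewards in $[0,1]$, consider $\phi=\rho r-\beta(\rho r)^2$, a rank-two relative of variance penalization [9]. Since $e^{\beta\phi}\le1+\beta\rho r$, all $N$ scores satisfy $S_n(\pi)\le nv(\pi)+O(\log N)/\beta$ with probability $0.99$. By the Chebyshev and Markov inequalities, the best policy scores at least $nv(\pi)-O(\sqrt{nm}+\beta nm)$ with probability $0.99$.

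Tuning $\beta$ shows that $O(m\log N/\varepsilon^2)$ samples suffice at constant confidence. Theorem 2 shows that this surrogate cannot keep that rate at high confidence.

### 4.3 Oracle-Tuned Weights

The numerical comparison in [1] tunes the clipping threshold on the true instance. We allow the entire weight function to be tuned in this way. Let
$$K_\delta=\min\{h/m,\ 1/\varepsilon,\ 1/\delta\},\qquad n^\star=\frac{m\log(1/\delta)}{\varepsilon^2}\,\Lambda(K_\delta).$$

**Theorem 4** (Ratio-only weights)**.** *Let $\varepsilon\le2^{-8}$ and $\delta\le1/e$.*

*(a) If $n\ge256\,n^\star$, then hard clipping estimates at $(n,\varepsilon,\delta)$ for some threshold in $(0,\infty]$ that depends only on $(m,h,\varepsilon,\delta)$.*

*(b) If $n\le10^{-4}n^\star$, there are an instance with rewards in $[0,1]$ and an admissible policy such that every real function $w$ satisfies*
$$\mathbb P\left(\Big|\frac1n\sum_{i=1}^nw(\rho_i)R_i-v(\pi)\Big|>\varepsilon\right)>\delta.$$

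The price of smoothing only the ratio is therefore $\Theta(\Lambda(K_\delta))$. It is bounded when $\delta$ is fixed, so the contrast between $\sqrt{m_2/n}$ and $\sqrt{h_2/n}$ in [1] reflects slack in the clipping bound at fixed confidence. At high confidence, the price is real and can be nearly $1/\varepsilon$.

## 5 Related Work

**Smoothing the Product.** The closest work is that of Yun et al. [1], whose moment conditions and comparison we study. The instance in Theorem 4 adapts their Appendix C example, in which a frequent small reward and a rare large reward share one ratio. Sakhi et al. [6] introduced logarithmic smoothing for off-policy problems. They also observed that the minimizer of their second-moment bound clips the product, and reduces to ratio clipping for binary costs. Ryu et al. [10] extend the second-order guarantees to a family of score functions of the product. These works compare upper bounds. To our knowledge, no polynomial separation from all ratio-only surrogates, and no tradeoff in the rank, was known.

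**Lower Bounds.** Catoni [11] used rare large observations to show that the empirical mean concentrates poorly. Metelli et al. [3] proved an analogous result for uncorrected importance sampling. We use the same mechanism against arbitrary corrections of bounded rank. Wang et al. [12] give minimax mean-squared-error bounds for off-policy evaluation, and van Parys and Zwart [13] give sharp constants for heavy-tailed mean estimation. Those bounds hold for all estimators, so they do not separate one family of surrogates from another. Li et al. [14] bound from below the bias of bounded token weights.

**Techniques.** Lemma A.1 is an instance of the fourth moment method [15]. Lower-bounding rank through closeness to an invertible matrix is a classical device; see Alon [16].

## 6 Conclusion

We measured the distance between clipping and Signed LS by the rank of the surrogate. At high confidence, rank $k$ costs a factor $\Theta(\Lambda(K^{1/k}))$ in sample size, and banded clipping attains this cost. Under a second-moment assumption alone, no fixed number of gates matches Signed LS.

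Our results concern worst-case statistical guarantees for additive surrogates. They do not cover self-normalization, learned reward models, group-normalized advantages, or the dynamics of gradient training. For $k\ge2$, the exact rate when $\delta>K^{-6}$ remains open.

## A Proofs and Technical Details

### A.1 Setup and Auxiliary Results

Throughout this subsection, $\varepsilon\le2^{-8}$.

**Normalization.** Subtracting $\phi(0,r)$ from $\phi(\rho,r)$ changes no score difference between policies. For selection, we may thus assume $\phi(0,r)=0$. For $\rho,r>0$, define
$$M(\rho,r)=\frac{\phi(\rho,r)-\phi(\rho,0)}{\rho r}.$$
If $\phi$ has rank at most $k$, then
$$M(\rho,r)=\sum_{j=1}^k\frac{w_j(\rho)-w_j(0)}{\rho}\cdot\frac{g_j(r)-g_j(0)}{r}.$$
Every matrix of the form $[M(\rho_i,r_j)]_{i,j}$ then has rank at most $k$.

**Arms.** An *arm of type* $(\rho,r,v)$ is an action that $\mu$ plays with probability $1/\rho$. Its reward is $r$ with probability $v/r$ and zero otherwise. The policy that always plays it has value $v$, and
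$$m_2=\rho rv,\qquad h_2=\rho v,\qquad \mathbb E[S_n/n]=\frac{\phi(\rho,0)}{\rho}+M(\rho,r)\,v.\tag{1}$$
In each context, all unassigned behavior probability goes to a *null action* with reward zero.

**Lemma A.1** (Falling below the mean)**.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and suppose each of their possible values has probability at least $1/n$. Then $\mathbb P(\sum_i\xi_i\le n\,\mathbb E\xi_1)\ge1/16$.*

*Proof.* Let $Z=\sum_i(\xi_i-\mathbb E\xi_1)$ and $\sigma^2=\operatorname{Var}\xi_1$. The case $\sigma=0$ is trivial. Otherwise, the assumption gives $(\xi_1-\mathbb E\xi_1)^2\le n\sigma^2$, and hence
$$\mathbb EZ^4\le3n^2\sigma^4+n\,\mathbb E(\xi_1-\mathbb E\xi_1)^4\le4(\mathbb EZ^2)^2.$$
By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\|Z\|_2/2$. Since $\mathbb EZ=0$,
$$\|Z\|_2/4\le\mathbb E[|Z|\mathbf 1\{Z<0\}]\le\|Z\|_2\,\mathbb P(Z<0)^{1/2}.\qquad\square$$

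The next lemma shows that a surrogate which orders policies correctly must be nearly linear on small products.

**Lemma A.2** (Calibration)**.** *Suppose $\phi$ selects among two policies at $(n,\varepsilon,\delta)$ with $\delta<1/16$. Then*
$$n\ge\frac{m\log(1/\delta)}{4\varepsilon^2}\ge\frac{m}{2\varepsilon^2}.\tag{2}$$
*Moreover, $M(4,1)>0$. After rescaling $\phi$ so that $M(4,1)=1$, we have*
$$|M(\rho,r)-1|\le\frac{32\varepsilon}{r}+\frac{4\varepsilon\rho r}{m}\tag{3}$$
*whenever $\rho\ge4$, $\max\{m/h,32\varepsilon\}\le r\le1$, and $\rho r\le m/(4\varepsilon)$.*

*Proof.* Take a context of probability $\varepsilon$ with two actions, each of behavior probability $\varepsilon/m$, with rewards $1$ and $0$. Two policies play these respective actions there, and the null action elsewhere. Both are admissible, and their values differ by $\varepsilon$. Their scores tie if neither action is sampled. Thus
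$$\delta\ge(1-2\varepsilon^2/m)^n\ge e^{-4n\varepsilon^2/m},$$
which gives (2).

Now take two distinct admissible arms with ratios at least $4$, in a single context, whose values differ by at least $\varepsilon$. A sample has five possible outcomes: either arm with or without a reward, or the null action. Suppose each outcome has probability at least $1/n$. Then the better arm has strictly larger expected score. Otherwise, Lemma A.1 applied to the score difference would give a failure probability of at least $1/16$.

Call the arms $(4,1,v')$ with $v'\in[\varepsilon,1/4]$ *reference arms*. They are admissible by (1). Their outcomes have probability at least $\varepsilon/4\ge1/n$ by (2). Comparing $v'=2\varepsilon$ with $v'=\varepsilon$ gives $M(4,1)>0$.

Fix $(\rho,r)$ as in the statement, and let $V=\min\{r/8,\ m/(\rho r)\}$, so that $4\varepsilon\le V\le1/8$. For $v\in\{2\varepsilon,V\}$, the arm $(\rho,r,v)$ has $m_2\le m$ and $h_2=m_2/r\le h$. Its rewarded outcome has probability $v/(\rho r)\ge8\varepsilon^2/m\ge1/n$, and its other outcome is more likely. Comparing it with the reference arms of values $v\pm\varepsilon$ gives
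$$\Big|\frac{\phi(\rho,0)}{\rho}-\frac{\phi(4,0)}4+(M(\rho,r)-1)\,v\Big|\le\varepsilon.$$
Subtracting the two cases yields $|M(\rho,r)-1|\le2\varepsilon/(V-2\varepsilon)\le4\varepsilon/V$, which implies (3). $\square$

Given $\Gamma>0$, call $(\rho,r)$ an *outlier cell* if
$$\frac1K\le r\le1,\qquad\rho\le\frac{Km}{2^{15}\varepsilon},\qquad u:=\frac{\varepsilon\rho r}{m}\ge\max\{64,\Gamma\}.$$

**Lemma A.3** (Triangular obstruction)**.** *Let $\Gamma\ge1/100$. Suppose $\phi$ has rank at most $k$, satisfies (3) on the range stated there, and satisfies*
$$|M(\rho,r)|\le96\,\Gamma\,\frac{\log u}{u}\tag{4}$$
*at every outlier cell. Then $\Gamma\ge2^{-25}\Lambda(K^{1/k})$.*

*Proof.* Let $b=(K/512)^{1/k}$, so that $b\le K^{1/k}\le512b$. If $b<e$, then $\Lambda(K^{1/k})<1400$, and the claim follows from $\Gamma\ge1/100$. For $b\ge e$, it suffices to prove $\Gamma\ge b/(2^{16}\log b)$.

Suppose this fails. Then $b/\log b>655$, so $b>4096$. Also $\Gamma\le b/64$. For $0\le i,j\le k$, set
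$$\rho_i=\frac{m\,b^i}{64\varepsilon},\qquad r_j=b^{-j},\qquad M_{ij}=M(\rho_i,r_j).$$

If $j\ge i$, then (3) applies, because $\rho_i\ge4$, $r_j\ge512/K$, and $\rho_ir_j\le m/(64\varepsilon)$. Using $\varepsilon b^k\le1/512$,
$$\sum_{j\ge i}|M_{ij}-1|\le\sum_{j\ge i}\Big(32\varepsilon b^j+\frac{b^{i-j}}{16}\Big)\le64\varepsilon b^k+\frac18\le\frac14.$$

If $d=i-j\ge1$, then $(\rho_i,r_j)$ is an outlier cell with $u=b^d/64$. By (4),
$$\sum_{j<i}|M_{ij}|\le96\cdot64\,\Gamma\log b\sum_{d\ge1}\frac d{b^d}\le12288\,\frac{\Gamma\log b}{b}<\frac14.$$

Let $U_{ij}=\mathbf 1\{j\ge i\}$. We have shown that $\|M-U\|<1/2$ in the maximum row-sum norm. The inverse of $U$ has $1$ on the diagonal, $-1$ just above it, and zeros elsewhere, so $\|U^{-1}\|\le2$. Hence $M=U(I+U^{-1}(M-U))$ is invertible. It has rank $k+1$, a contradiction. $\square$

### A.2 Proofs of Main Results

**Proof of Theorem 1.** Write $Y=\rho R$ and $Z=\phi^{\mathsf{band}}_k(\rho,R)$, with $b=(4K)^{1/k}$ as in Section 3. Then $|Z|\le\min\{|Y|,\,y_0b\}$. We bound the bias in two ranges of the reward.

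If $|R|>1/(4K)$ and clipping is active, then $|Y|>y_0$. These samples contribute at most $\mathbb E[|Y|\mathbf 1\{|Y|>y_0\}]\le m/y_0=\varepsilon/4$ to the bias.

Now consider $|R|\le1/(4K)$. If $K=1/\varepsilon$, these samples contribute at most $(\varepsilon/4)\,\mathbb E\rho=\varepsilon/4$. If $K=h/m$, they contribute at most
$$\mathbb E[\rho|R|\mathbf 1\{\rho>4Ky_0\}]\le\frac{h}{4Ky_0}\le\frac\varepsilon4.$$
The total bias is therefore at most $\varepsilon/2$.

For i.i.d. centered variables bounded in absolute value by $D$, with variance at most $m$, Bennett's inequality [17] gives
$$\mathbb P(|\bar X_n|>t)\le2\exp\Big(-\frac{nt}{2D}\log\Big(1+\frac{Dt}m\Big)\Big).$$
With $D=2y_0b$ and $t=\varepsilon/2$, the exponent has magnitude $n\varepsilon^2\log(1+4b)/(32mb)$. Since $K^{1/k}\le b\le4K^{1/k}$, this is at least $n\varepsilon^2/(128\,m\,\Lambda(K^{1/k}))$. $\square$

**Common parameters.** Let $L=\log(1/\delta)$ for Theorem 2 and $L=\log N$ for Theorem 3. In both cases, put
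$$\Gamma=\frac{n\varepsilon^2}{mL}.$$
Lemma A.2 applies, and we rescale so that $M(4,1)=1$. By Lemma A.3, it remains to prove $\Gamma\ge1/100$ and (4).

At an outlier cell, set
$$q=\frac{\varepsilon^2}{2mu^2},\qquad\lambda=nq=\frac{\Gamma L}{2u^2},\qquad s=\Big\lfloor\frac L{6\log u}\Big\rfloor.$$
Since $64\le u\le K\le e^{L/6}$, we have $L>24$ and $L/(12\log u)\le s\le L$.

An outcome with probability $q$, ratio $\rho$, and reward $r$ contributes $\varepsilon/(2u)$ to the value, $m/2$ to $m_2$, and $m/(2r)\le h/2$ to $h_2$. We will also use
$$\frac{n\varepsilon}{s\,\rho r}=\frac{\Gamma L}{su}\le12\,\Gamma\,\frac{\log u}u.\tag{5}$$

**Proof of Theorem 2.** By (2), $\Gamma\ge1/4$. Fix an outlier cell and $r'\in\{0,r\}$. We construct two policies $\pi$ and $\pi'$ on two contexts.

- The rare context has probability $p=q\rho=\varepsilon/(2ur)\le1/128$. There, the policies play distinct *rare actions*, each with behavior probability $1/\rho$ and reward $r'$.
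- In the other context, $\pi$ plays an arm $(4,1,\varepsilon/(1-p))$ and $\pi'$ plays a distinct arm $(4,1,0)$.

Both policies have $m_2\le m/2+4\varepsilon\le m$ and $h_2\le h/2+4\varepsilon\le h$. Also $v(\pi)-v(\pi')=\varepsilon$.

If $\phi(\rho,r')\ge0$, let $E$ be the event that the rare action of $\pi'$ is sampled exactly $s$ times and that of $\pi$ is never sampled. If $\phi(\rho,r')<0$, exchange the two roles. On $E$, the rare actions contribute $-s|\phi(\rho,r')|$ to $S_n(\pi)-S_n(\pi')$.

We have $s\le L\le4n\varepsilon^2/m\le n/2$. Moreover, $\lambda/s\ge\Gamma/(2u^2)\ge u^{-3}$ and $4\lambda\le2L/u\le L/32$. Therefore
$$\mathbb P(E)=\binom nsq^s(1-2q)^{n-s}\ge\Big(\frac\lambda s\Big)^se^{-4\lambda}\ge e^{-17L/32}>16\delta.$$

Condition on $E$ and on the positions of the rare samples. The other $n-s$ increments of $S_n(\pi)-S_n(\pi')$ are i.i.d. The terms involving $\phi(4,0)$ cancel in expectation, so their mean is $\varepsilon M(4,1)/(1-2q)\le2\varepsilon$. Each of their values has probability at least $\varepsilon/4\ge1/(n-s)$. By Lemma A.1, their sum is at most $2n\varepsilon$ with conditional probability at least $1/16$.

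Thus, with probability greater than $\delta$,
$$S_n(\pi)-S_n(\pi')\le2n\varepsilon-s|\phi(\rho,r')|.$$
Correct selection forces $|\phi(\rho,r')|<2n\varepsilon/s$. Applying this to both values of $r'$ gives $|M(\rho,r)|\le4n\varepsilon/(s\rho r)$. Together with (5), this proves (4). $\square$

For Theorem 3, we replace the unlikely event $E$ by a class in which some policy is likely to be lucky.

**Lemma A.4** (A lucky policy)**.** *Let $\phi$ be a nonnegative gate. Let $\rho\ge4$, $r\in(0,1]$, and $q>0$, and let $s$ be an integer with $nq\le s\le n/(9\rho)$. There are an instance and a class of at most $(25s/(nq))^s$ deterministic policies with the following properties.*

*(i) Each policy has value $q\rho r$, with $m_2=q\rho^2r^2$ and $h_2=q\rho^2r$.*

*(ii) With probability at least $5/9$, some policy has score at least $s\,\phi(\rho,r)$.*

*These properties persist if one more arm, of ratio at least $4$, is added to every context.*

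*Proof.* Let $\eta=nq/s\le1$ and $J=\lceil8s/\eta\rceil\le9s/\eta$. Create $J$ contexts, each of probability $\eta\rho/n$. Their total probability is at most $9s\rho/n\le1$, and one further context takes the remainder.

Each of the $J$ contexts has a special action with behavior probability $1/\rho$ and reward $r$. For every set of $s$ of these contexts, include the policy that plays the special action on that set and the null action elsewhere. There are $\binom Js\le(9e/\eta)^s\le(25/\eta)^s$ such policies, and (i) holds.

Let $X$ count the special actions that are sampled at least once. Each is sampled with probability $1-(1-\eta/n)^n\ge\eta/2$, so $\mathbb EX\ge4s$. These events are pairwise negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives
$$\mathbb P(X<s)\le\frac{16}{9\,\mathbb EX}\le\frac49.$$
If $X\ge s$, some policy plays $s$ sampled special actions, which proves (ii). An additional arm only takes behavior probability from the null action, whose reward is zero. $\square$

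**Proof of Theorem 3.** We apply Lemma A.4 twice. Each time, we add a policy $\pi^*$ that always plays an additional arm of value $2\varepsilon$, while all other policies have value at most $\varepsilon$. Selection then fails whenever another policy scores at least $S_n(\pi^*)$. Note that an event of probability at least $3/4$ and the event in (ii) occur together with probability at least $11/36>1/20$.

*Step 1: $\Gamma\ge1/100$.* Use the lemma with
$$\rho_1=\frac m{2\varepsilon},\qquad r_1=1,\qquad q_1=\frac{2\varepsilon^2}m,\qquad s_1=\lceil8nq_1\rceil.$$
By (2), $nq_1\ge1$. Hence $s_1\le9nq_1$ and $9s_1\rho_1\le81\varepsilon n\le n$.

Let $\pi^*$ play an arm $(\rho_1,1,2\varepsilon)$. All policies are admissible, and there are at most $226^{s_1}$ of them. The number of rewarded samples of $\pi^*$ has mean $2nq_1$, so it is at most $s_1$ with probability at least $3/4$. On that event, $S_n(\pi^*)\le s_1\phi(\rho_1,1)$.

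Selection thus fails on this class with probability greater than $1/20$. The class must therefore have more than $N$ members, which gives
$$L<s_1\log226\le\frac{100\,n\varepsilon^2}m.$$

*Step 2: the bound (4).* Fix an outlier cell and use the common parameters $q,\lambda,s$. The hypotheses of Lemma A.4 hold, because
$$nq\le\frac L{2u}\le\frac L{12\log u}\le s,\qquad9s\rho\le\frac{9Lm}{2^{15}\varepsilon^2}=\frac{9n}{2^{15}\Gamma}\le n.$$
Let $\pi^*$ play an arm $(4,1,2\varepsilon)$. All policies are admissible. Since $25s/\lambda\le50u^2/\Gamma\le5000u^2\le u^5$, there are at most $u^{5s}+1\le u^{6s}\le N$ of them.

The score $S_n(\pi^*)$ is nonnegative with mean $2n\varepsilon$, so it is at most $8n\varepsilon$ with probability at least $3/4$. Correct selection therefore forces $s\,\phi(\rho,r)<8n\varepsilon$. Since $\phi$ is a nonnegative gate, $0\le M(\rho,r)\le8n\varepsilon/(s\rho r)$. Together with (5), this proves (4). $\square$

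### A.3 Proofs for Oracle-Tuned Weights

**Proof of Theorem 4.** Let $L=\log(1/\delta)\ge1$ and $\Gamma=n\varepsilon^2/(mL)$.

*(a)* If $K_\delta=K$, apply Theorem 1 with $k=1$ and use $\log(2/\delta)\le2L$. Otherwise $K_\delta=1/\delta$, and
$$n^\star=\frac m{\varepsilon^2\delta}\cdot\frac L{1+L}\ge\frac m{2\varepsilon^2\delta}.$$
Chebyshev's inequality then proves the claim with no clipping.

*(b)* First suppose $\Gamma<1/8$. Let the policy play an arm $(m/(2\varepsilon),1,2\varepsilon)$, which is admissible. No reward is observed with probability $(1-4\varepsilon^2/m)^n\ge e^{-8\Gamma L}>\delta$. On that event, every estimate is zero and has error $2\varepsilon$.

Now suppose $1/8\le\Gamma\le10^{-4}\Lambda(K_\delta)$, so that $K_\delta\ge1250$. Set
$$s=\Big\lceil\frac{5000\,\Gamma L}{K_\delta}\Big\rceil,\qquad u=\frac{25\,\Gamma L}s\le\frac{K_\delta}{200},\qquad\rho=\frac{um}\varepsilon.$$
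If $s=1$, then $u\ge25/8$. If $s\ge2$, then $s\le10^4\,\Gamma L/K_\delta$, which gives $u\ge K_\delta/400$ and $s\le L/\log(eK_\delta)$. In both cases $u\ge1$, $s\le n$, and $K_\delta^{-s}\ge\delta$.

Let the policy play a single action of behavior probability $1/\rho$. Its reward is
$$R=\begin{cases}1&\text{with probability }\varepsilon/(2u),\\ 1/(4u)&\text{with probability }8\varepsilon u,\\ 0&\text{otherwise.}\end{cases}$$
Then $v(\pi)\in[2\varepsilon,3\varepsilon]$, $m_2=m$, and $h_2=m/2+2um\le h$.

Let $\bar Y=n^{-1}\sum_i\rho_iR_i$. All nonzero rewards occur at the same ratio, so every estimator in the theorem equals $t\bar Y$ with $t=w(\rho)/\rho$.

If $t<1/6$, Markov's inequality gives $\bar Y\le6\varepsilon$ with probability at least $1/2>\delta$. On that event, $t\bar Y<\varepsilon\le v(\pi)-\varepsilon$.

If $t\ge1/6$, consider the event that exactly $s$ samples have reward $1$. Each sample does so with probability $q=\varepsilon^2/(2mu^2)$, and $nq=s/(50u)$. The event therefore has probability at least
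$$\Big(\frac{nq}s\Big)^se^{-2nq}\ge(53u)^{-s}>K_\delta^{-s}\ge\delta.$$
On this event, $\bar Y\ge s\rho/n=25\varepsilon$, so $t\bar Y>4\varepsilon\ge v(\pi)+\varepsilon$. $\square$
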